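# A square root law for the stability of nuclear norm regularized convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the isolated calmness of nuclear norm regularized least squares problems is uniform in the data and in the regularization parameter $\lambda$. For almost every measurement operator, the solution is unique for all data and all $\lambda\geqslant0$, and a data perturbation of size $\varepsilon$ moves it by $O(\varepsilon/\sqrt{\lambda+\varepsilon})$ on bounded sets. We characterize the data near which this order is attained. Our main result is that it is attained in the regime of exact low rank recovery. Given an $n\times n$ matrix of rank $s$ and $e$ Gaussian measurements with $(s+1)n\ll e<n^2$, with high probability it is attained in every neighborhood of the exact measurements. Thus nuclear norm minimization recovers the matrix and is isolated calm there, but its best local Hölder exponent is exactly $1/2$. Moreover, the largest nearby calmness modulus of the regularized problem has order $\lambda^{-1/2}$. With at most $n$ generic measurements, in contrast, the solution is Lipschitz continuous uniformly in $\lambda$.

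**Keywords.** robust isolated calmness, nuclear norm, Hölder continuity, low rank recovery, Pontryagin classes

**AMS subject classifications:** 90C25, 90C31, 60B20

## 1 Introduction

Let $G$ be a set-valued mapping between Euclidean spaces and let $\bar y\in G(\bar x)$. Isolated calmness of $G$ at $\bar x$ for $\bar y$ means that, for some $\kappa$, all points $(x,y)$ of its graph near $(\bar x,\bar y)$ satisfy $\|y-\bar y\|\leqslant\kappa\|x-\bar x\|$. The infimum of such $\kappa$ is the calmness modulus. The property is robust if, in addition, $G(x)$ has a point near $\bar y$ for every $x$ near $\bar x$.

We consider the problems

$$\min_X\ \|X\|_*+\frac1{2\lambda}\|\mathcal AX-b\|^2\quad(\lambda>0),\qquad\quad\min_X\ \{\|X\|_*\mid\mathcal AX=b\}\quad(\lambda=0),\tag{1}$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^e$ is linear and onto, $m\leqslant n$ and $e<mn$. Building on [11], Cui and Sun [10] characterized the robust isolated calmness of the Karush-Kuhn-Tucker (KKT) solution mapping for such problems by primal and dual strict Robinson constraint qualifications (SRCQs). Their criterion concerns one instance. Suppose that it holds for all $b$ and all $\lambda>0$, as it does for almost every $\mathcal A$. Is the resulting stability uniform?

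When (1) has a unique solution $X_\lambda(b)$ for each $b$, the question is measured, on a ball $\mathcal U\subset\mathbb R^e$, by

$$\omega_{\mathcal U}(\lambda,\varepsilon):=\sup\{\|X_\lambda(b)-X_\lambda(b')\|\mid b,b'\in\mathcal U,\ \|b-b'\|\leqslant\varepsilon\}.$$

For the $\ell_1$ norm and a generic operator, this quantity is $O(\varepsilon)$ uniformly in $\lambda$. Indeed, the solution is piecewise affine, with slopes from a finite list that does not depend on $\lambda$; see [4] for explicit bounds.

Less is known for the nuclear norm. Hoheisel and Paquette [15] characterized uniqueness and proposed studying the Lipschitz properties of the solution. For $\lambda>0$, local Lipschitz continuity was characterized by Nghia [17] and by Cui, Hoheisel, Nghia and Sun [9], and isolated calmness with respect to $(b,\lambda)$ by Nghia and Pham [18]. These characterizations are local around a positive $\lambda$. Recovery guarantees such as [7] compare a solution with a low rank target, rather than with the solution for other data.

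We shall show that stability is not uniform, and that the correct law is

$$\omega_{\mathcal U}(\lambda,\varepsilon)\asymp\frac{\varepsilon}{\sqrt{\lambda+\varepsilon}}\qquad(\lambda+\varepsilon\downarrow0).\tag{2}$$

The upper bound holds for almost every $\mathcal A$. For such operators, the lower bound holds exactly near the data generated by what we call singular multipliers. These data form a null set. Nevertheless, for Gaussian operators this set contains, with high probability, the exact measurements of any given matrix of sufficiently low rank.

A small example shows the mechanism. Minimize the nuclear norm of $X=\begin{pmatrix}1&p\\x&q\end{pmatrix}$ over $x$. Since $\|X\|_*^2=\|X\|^2+2|\det X|$, the solution for $p\ne0$ is the projection of $q/p$ onto $[-|p|,|p|]$. Hence $(p,q)=(t,\pm t^2)$ gives $x=\pm t$.

Square root estimates and isolated examples of non-Lipschitz behavior are classical in parametric optimization [6, 19]. Fractional rates for smoothing the nuclear norm along a line appear in [23]. What is new here is the two-parameter law (2), its characterization, and the fact that random measurements cannot avoid it. The last point rests on a vector bundle obstruction, a method with precedents in the study of eigenvalue crossings [12].

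Section 2 collects the tools we need. Section 3 proves the upper bound in (2) and characterizes when it is sharp. Section 4 studies random sections of the spectral norm ball. The main theorem is proved in Section 5.

We use the following notation.

- $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\theta:=\|\cdot\|_*$. The singular values are $\sigma_1\geqslant\sigma_2\geqslant\cdots$.
- $\mathbb S^r$ and $\mathbb S^r_+$ are the symmetric and the positive semidefinite matrices of order $r$. We write $\operatorname{sym}M:=(M+M^T)/2$, and $\Pi_T$ is the orthogonal projection onto a subspace $T$.
- $\mathcal L:=\operatorname{rge}\mathcal A^*$ and $d_r:=r(m+n-r)$.
- A Gaussian matrix or operator has independent $N(0,1)$ entries. "With high probability" (w.h.p.) means with probability tending to one. A matrix is $o(1)$ if its spectral norm tends to zero in probability.

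## 2 Preliminaries

Problem (1) is solvable, and its solutions are described by the KKT system

$$\mathcal AX+\lambda y=b,\qquad\mathcal A^*y\in\partial\theta(X).\tag{3}$$

We call $(X,y)$ an *optimal pair* if $\mathcal A^*y\in\partial\theta(X)$. For each $\lambda\geqslant 0$, such a pair solves (3) with $b=\mathcal AX+\lambda y$. The vectors $y$ in optimal pairs form a bounded set.

Let $\|S\|_2\leqslant1$. Denote by $r(S)$ the number of singular values of $S$ equal to one, and let the columns of $U,V$ be the corresponding singular vectors. Put

$$E_S:=UV^T,\qquad N_S:=U\mathbb S_+^{r(S)}V^T,\qquad T_S:=\{H\mid(I-UU^T)H(I-VV^T)=0\}.$$

Then $S\in\partial\theta(X)$ if and only if $X\in N_S$. If $X\in N_S$ has rank $r=r(S)$, then $T_S$ is the tangent space at $X$ to the manifold of rank $r$ matrices. It has dimension $d_r$, and $\Pi_{T_S}S=E_S$. Also, for $X_1\in N_{S_1}$,

$$N_S\ni E_S(X_1^TX_1)^{1/2}E_S^TE_S\to X_1\quad\text{as }E_S\to E_{S_1}.\tag{4}$$

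Let $\mathcal B_r:=\{S\mid\|S\|_2\leqslant1,\ r(S)=r\}$ for $r\geqslant1$. Near $\bar S\in\mathcal B_r$, choose a smooth orthonormal basis $V(S)$ of the leading $r$-dimensional eigenspace of $S^TS$, and set

$$\Xi(S):=I_r-V(S)^TS^TSV(S).\tag{5}$$

Locally, $\mathcal B_r=\{\Xi=0\}$ and $\Xi'(\bar S)D=-2\operatorname{sym}(U^TDV)$. Thus $\mathcal B_r$ is a semialgebraic manifold of codimension $r(r+1)/2$, with normal space $\operatorname{span}N_S$ at $S$. We write $\Sigma_r:=\mathcal L\cap\mathcal B_r$.

We use semialgebraic dimension counting [5] and the quarter-circle law [2]. We also use the Hanson–Wright inequality and the fact that the singular values of a $p\times N$ Gaussian matrix, $p\leqslant N$, lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2\exp(-t^2/2)$ [22]. For a closed cone $\mathcal C\subseteq\mathbb R^N$ and a Gaussian vector $g$, let

$$\operatorname{sdim}\mathcal C:=\mathbb E\big(\max\{\langle g,x\rangle\mid x\in\mathcal C,\ \|x\|\leqslant1\}\big)^2.$$

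**Proposition 2.1.** *Let $\mathcal A:\mathbb R^N\to\mathbb R^e$ be Gaussian.*

*(i) [14] If $\sqrt e-\sqrt{\operatorname{sdim}\mathcal C}\to\infty$, then $\ker\mathcal A\cap\mathcal C=\{0\}$ w.h.p.*

*(ii) [1] If $\mathcal C$ is convex and $(\operatorname{sdim}\mathcal C-e)/\sqrt N\to\infty$, then $\ker\mathcal A\cap\mathcal C\neq\{0\}$ w.h.p.*

*(iii) [7] If $\mathbb R^N=\mathbb R^{n\times n}$ and $e/n\to\infty$, then $\|\mathcal AM\|^2/e=(1+o(1))\|M\|^2$ uniformly over the matrices $M$ of rank at most any fixed bound.*

Finally, let $\operatorname{Gr}(s,q)$ be the Grassmannian of $s$-planes in $\mathbb R^q$, and let $\gamma$ be its tautological bundle. The total rational Pontryagin class $p$ is multiplicative under direct sums, and $p_j$ vanishes on bundles of rank less than $2j$ [16].

**Proposition 2.2.** *Let $s=2a$ and $q=2a+2a'$ with $a,a'\geqslant1$. For every integer $N\geqslant a'$, we have $p_{aa'}(\gamma^{\oplus N})\neq0$.*

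*Proof.* The rational cohomology ring of $\operatorname{Gr}(s,q)$ is generated by the Pontryagin classes of $\gamma$ and $\gamma^\perp$, subject only to $p(\gamma)p(\gamma^\perp)=1$ [20]. With degrees halved, this is the ring of the Grassmannian of $a$-planes in $\mathbb C^{a+a'}$, and $p_i(\gamma)$ corresponds to the Schubert class of a column of length $i$. By Pieri's rule [13], every monomial of weight $aa'$ in the $p_i(\gamma)$ is a nonnegative multiple of the top class, and $p_a(\gamma)^{a'}$ equals that class. This monomial occurs in $p(\gamma)^N$ with a positive coefficient. □

## 3 Generic operators, singular multipliers and the modulus of continuity

In this section, $C$ denotes a constant that may depend on the operator and on the fixed reference objects, and may change from line to line.

A matrix $S\in\mathcal L$ with $\|S\|_2\leqslant1$ is a *singular multiplier* if

$$\ker\mathcal A\cap T_S\neq\{0\}\quad\text{and}\quad\mathcal L\cap T_S^\perp\neq\{0\},\tag{6}$$

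that is, if the restriction of $\mathcal A$ to $T_S$ is neither injective nor onto. For $\lambda=0$ and a solution $X\in N_S$ of rank $r(S)$, this says that the critical cone is nontrivial and the primal SRCQ fails. Define the set of *singular data* by

$$\mathcal D:=\operatorname{cl}\bigcup\{\mathcal AN_S\mid S\text{ is a singular multiplier}\}.$$

We call a surjective $\mathcal A$ *generic* if, for every $r\geqslant1$:

(G1) $\ker\mathcal A\cap\operatorname{span}N_S=\{0\}$ for all $S\in\Sigma_r$;

(G2) the nonsingular multipliers are dense in $\Sigma_r$.

Condition (G1) says that $\mathcal L$ is transversal to $\mathcal B_r$. Hence $\Sigma_r$ is either empty or a manifold of dimension $e-r(r+1)/2$. By (G2), $\mathcal D$ then has dimension less than $e$.

Condition (G1) also implies the dual SRCQ of [10], because the critical cone of $\theta^*$ at $S$ contains $(\operatorname{span}N_S)^\perp$. By [10, Theorem 5.3], the KKT solution mapping is therefore robustly isolated calm for every $b$ and every $\lambda>0$. Pointwise, (G1) is the Lipschitz criterion of [9, 17].

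**Proposition 3.1.** *Almost every $\mathcal A$ is generic.*

*Proof.* The map $(\mathcal A,y)\mapsto\mathcal A^*y$ is a submersion on $\{y\neq0\}$. So (G1) holds almost everywhere by the parametric transversality theorem.

The set $\{(\mathcal A,y)\mid\mathcal A^*y\in\mathcal B_r\}$ has dimension $emn+e-r(r+1)/2$. Fix $y$ and $S=\mathcal A^*y$. Then $\Pi_{T_S}\mathcal A^*y=E_S\neq0$, while $\mathcal A^*$ is arbitrary on $y^\perp$. Hence $\Pi_{T_S}\mathcal A^*$ has maximal rank outside a proper algebraic subset of the remaining choices.

The pairs $(\mathcal A,y)$ for which $S$ is singular thus form a semialgebraic set of smaller dimension. For almost every $\mathcal A$, its slice has dimension less than $e-r(r+1)/2$. This gives (G2). □

For two optimal pairs $(X,y)$ and $(X',y')$, write $S=\mathcal A^*y$, $S'=\mathcal A^*y'$, $\Delta X=X'-X$, and so on. Set

$$\Gamma:=\langle\Delta X,\Delta S\rangle=\langle\mathcal A\Delta X,\Delta y\rangle\geqslant0.$$

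If the pairs solve (3) for the same $\lambda$ and for data $b,b'$, then

$$\|\Delta b\|^2=\|\mathcal A\Delta X\|^2+2\lambda\Gamma+\lambda^2\|\Delta y\|^2.\tag{7}$$

We shall use the positive semidefinite matrices

$$\widehat X:=\begin{pmatrix}(XX^T)^{1/2}&X\\X^T&(X^TX)^{1/2}\end{pmatrix},\qquad\widetilde S:=\begin{pmatrix}I&-S\\-S^T&I\end{pmatrix}.$$

Since $\langle\widetilde S,\widehat X'\rangle=2(\|X'\|_*-\langle S,X'\rangle)$, we have

$$\widetilde S\widehat X=0,\qquad\langle\widetilde S,\widehat X'\rangle+\langle\widetilde S',\widehat X\rangle=2\Gamma,\qquad\|\widetilde S\widehat X'\|^2\leqslant8\|X'\|_2\,\Gamma.\tag{8}$$

The last bound uses $\|PQ\|^2\leqslant\|P\|_2\|Q\|_2\langle P,Q\rangle$ for $P,Q\succeq0$.

**Proposition 3.2.** *Suppose that (G1) holds. Then any two optimal pairs satisfy*

$$\|\Delta X\|^2\leqslant C\big(\|\mathcal A\Delta X\|^2+\|X'\|\,\Gamma\big).\tag{9}$$

*Consequently, (1) has a unique solution for all $b$ and $\lambda\geqslant0$. Moreover, if $\varepsilon=\|b-b'\|>0$, then*

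$$\|X_\lambda(b)-X_\lambda(b')\|\leqslant C\varepsilon\Big(1+\sqrt{\|b'\|/(\lambda+\varepsilon)}\Big).\tag{10}$$

*Proof.* Let $S\in\mathcal L$ with $\|S\|_2\leqslant1$. If $Y\in\mathbb S^{m+n}$ and $\widetilde SY=0$, then $Y=\binom UVZ\binom UV^T$ for a symmetric $Z$. Its upper right block is $Y_{12}=UZV^T$. By (G1), the linear map $Y\mapsto(\widetilde SY,\mathcal AY_{12})$ is therefore injective. It depends continuously on $S$, which ranges over a compact set. Hence

$$\|Y\|\leqslant C(\|\widetilde SY\|+\|\mathcal AY_{12}\|)$$

uniformly in $S$. Taking $Y=\widehat X'-\widehat X$ and using (8) gives (9). Uniqueness follows from (7) and (9).

By (7) and the boundedness of the multipliers, $\|\mathcal A\Delta X\|\leqslant\varepsilon$, $\lambda\Gamma\leqslant\varepsilon^2$ and $\Gamma\leqslant C\varepsilon$. Thus $\Gamma\leqslant C\varepsilon^2/(\lambda+\varepsilon)$. Comparison with the least norm solution of $\mathcal AX=b'$ gives $\|X'\|\leqslant C\|b'\|$, and (10) follows. □

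With few measurements, the square root in (10) is unnecessary.

**Proposition 3.3.** *If $2e\leqslant m+n$, then almost every $\mathcal A$ admits a constant $C$ such that $\|X_\lambda(b)-X_\lambda(b')\|\leqslant C\|b-b'\|$ for all $b,b'$ and all $\lambda\geqslant0$.*

*Proof.* Consider the quadruples $(\mathcal A,E,y,w)$ in which $E$ is a partial isometry of rank $r\geqslant1$, $\|w\|=1$, and

$$\Pi_{T_E}\mathcal A^*y=E,\qquad\Pi_{T_E}\mathcal A^*w=0.$$

The vectors $y,w$ are linearly independent, so these are $2d_r$ independent conditions on $\mathcal A$. The partial isometries of rank $r$ have dimension $d_r-r(r+1)/2$. The quadruples therefore have dimension at most

$$emn+2e-1-d_r-r(r+1)/2\leqslant emn+2e-1-(m+n)<emn.$$

So almost every $\mathcal A$ satisfies (G1) and occurs in no quadruple.

For such an operator and an optimal pair with $X'\neq0$, the map

$$\mathcal L\ni D\mapsto\begin{pmatrix}0&D\\D^T&0\end{pmatrix}\widehat X'$$

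is injective. The matrices $X'$ of unit norm in optimal pairs form a compact set. Hence, by homogeneity and (8),

$$\|X'\|^2\|\Delta y\|^2\leqslant C\|(\widetilde S-\widetilde S')\widehat X'\|^2\leqslant C\|X'\|\,\Gamma\leqslant C\|X'\|\|\mathcal A\Delta X\|\|\Delta y\|.$$

It follows that $\|X'\|\,\Gamma\leqslant C\|\mathcal A\Delta X\|^2$. Now use (9) and (7). □

We can now determine where (10) is sharp.

**Theorem 3.4.** *Let $\mathcal A$ be generic and $\bar b\in\mathbb R^e$. The following statements are equivalent.*

*(i) $\bar b\in\mathcal D$.*

*(ii) For every open ball $\mathcal U\ni\bar b$, there are $c,C,\mu_0>0$ such that*

$$\frac{c\,\varepsilon}{\sqrt{\lambda+\varepsilon}}\leqslant\omega_{\mathcal U}(\lambda,\varepsilon)\leqslant\frac{C\varepsilon}{\sqrt{\lambda+\varepsilon}}\qquad\text{whenever }\lambda\geqslant0,\ \varepsilon>0,\ \lambda+\varepsilon\leqslant\mu_0.$$

*(iii) On no neighborhood of $\bar b$ is $X_0$ Hölder continuous with an exponent greater than $1/2$.*

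*Proof.* (i)⇒(ii). The upper bound follows from (10). For the lower bound, choose a singular $\bar S\in\Sigma_r$ and a matrix $X_1\in N_{\bar S}$ of rank $r$ with $\mathcal AX_1\in\mathcal U$.

For $S\in\Sigma_r$, let $\chi(S)$ be the $\min\{e,d_r\}$-th singular value of $\mathcal A|_{T_S}$. This function is continuous and vanishes at $\bar S$. By (G2) and the intermediate value theorem, it takes all sufficiently small positive values on any connected neighborhood of $\bar S$ in $\Sigma_r$. Fix such a neighborhood, small enough that $\sigma_{r+1}(S)$ stays bounded away from one and the matrix $X\in N_S$ given by (4) stays close to $X_1$.

Let $\mu=\lambda+\varepsilon$ be small. Choose $S=\mathcal A^*y$ in this neighborhood with $\chi(S)=\sqrt\mu$, and write $T=T_S$. There are unit vectors $H\in T$ and $w\in\mathbb R^e$ such that

$$\mathcal AH=\sqrt\mu\,w,\qquad\Pi_T\mathcal A^*w=\sqrt\mu\,H.$$

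Let $(X',y')$ solve (3) with parameter $\mu$ and data $\mathcal AX+\mu y+\tau\varepsilon w$, where $\tau\in(0,1/2]$ is a small constant. By (7) and (10),

$$\|\mathcal A\Delta X\|\leqslant\tau\varepsilon,\qquad\|\Delta y\|\leqslant\tau\varepsilon/\mu\leqslant\tau,\qquad t:=\|\Delta X\|\leqslant C\sqrt\mu.\tag{11}$$

Fix $\tau$ so small that $\sigma_{r+1}(S')<1$. Then $X'$ has rank at most $r$. Being close to $X_1$, it has rank exactly $r$.

Near $X_1$, the rank $r$ matrices form a smooth manifold, on which the tangent projection and the polar factor are smooth. Using

$$\Pi_T\Delta S=(\Pi_T-\Pi_{T_{S'}})S'+E_{S'}-E_S,$$

we obtain $\|\Pi_{T^\perp}\Delta X\|\leqslant Ct^2$ and $\|\Pi_T\Delta S\|\leqslant Ct$. Therefore

$$\begin{aligned}\tau\varepsilon&=\langle w,\mathcal A\Delta X\rangle+\mu\langle w,\Delta y\rangle\\&=\sqrt\mu\,\langle H,\Delta X\rangle+\langle\mathcal A^*w,\Pi_{T^\perp}\Delta X\rangle+\sqrt\mu\,\langle H,\Delta S\rangle\leqslant C\sqrt\mu\,t.\end{aligned}$$

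Thus $t\geqslant c\varepsilon/\sqrt\mu$. The two pairs also solve (3) with parameter $\lambda$, for the data $\mathcal AX+\lambda y$ and $\mathcal AX'+\lambda y'$. For small $\mu$ these lie in $\mathcal U$, and by (11) they differ by at most $2\tau\varepsilon\leqslant\varepsilon$. This proves (ii).

(ii)⇒(iii). Take $\lambda=0$.

(iii)⇒(i). Suppose that $\bar b\notin\mathcal D$, and let $\mathcal U$ be a ball around $\bar b$ whose closure misses $\mathcal D$. We claim that $\omega_{\mathcal U}(0,\varepsilon)=o(\sqrt\varepsilon)$. This function is semialgebraic, so the claim gives $\omega_{\mathcal U}(0,\varepsilon)=O(\varepsilon^\alpha)$ for some $\alpha>1/2$, contradicting (iii).

If the claim fails, there are optimal pairs $(X_j,y_j)$ and $(X_j',y_j')$ with $\mathcal AX_j,\mathcal AX_j'\in\mathcal U$ and

$$0<t_j:=\|\Delta X_j\|\to0,\qquad\|\mathcal A\Delta X_j\|\leqslant Ct_j^2.$$

Then $\Gamma_j\leqslant Ct_j^2\|\Delta y_j\|$, so (9) keeps $\|\Delta y_j\|$ away from zero. Along a subsequence,

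$$X_j\to X,\qquad S_j\to S,\qquad S_j'\to S'\neq S,\qquad\Delta X_j/t_j\to H\in\ker\mathcal A\setminus\{0\}.$$

Let $\bar S=(S+S')/2$ and $r=r(\bar S)$. Then $X\in N_{\bar S}$. By the strict convexity of the Euclidean ball, every singular pair of $\bar S$ with singular value one is such a pair for both $S$ and $S'$. Hence $0\neq S-S'\in\mathcal L\cap T_{\bar S}^\perp$.

Let $P_j,Q_j$ project onto the orthogonal complements of the leading $r$ left and right singular subspaces of $(S_j+S_j')/2$. For large $j$,

$$\operatorname{Diag}(P_j,Q_j)\preceq C(\widetilde S_j+\widetilde S_j').$$

By (8), the compressions of $\widehat X_j$ and $\widehat X_j'$ by this projection have trace $O(t_j^2)$. They are positive semidefinite, so $P_j\Delta X_jQ_j=O(t_j^2)$. Dividing by $t_j$ gives $H\in T_{\bar S}$.

Thus $\bar S$ is singular and $\mathcal AX\in\mathcal D\cap\operatorname{cl}\mathcal U$, a contradiction. □

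## 4 Random sections of the spectral norm ball

From now on $m=n$, and $r$ is the integer determined by

$$d_{r-1}<e\leqslant d_r.\tag{12}$$

Let $s,q$ be even, with $2\leqslant s\leqslant r$ and $s<q\leqslant n-r+s$. For $F\in\operatorname{Gr}(s,q)$, let $P_F$ be the orthogonal projection of $\mathbb R^n$ onto $\mathbb R^{r-s}\oplus F\oplus\{0\}$. Then $P_F\in\mathcal B_r$.

A continuous map $S:\operatorname{Gr}(s,q)\to\mathcal B_r$ is called a *standard family* if the vector bundles with fibers $T_{S(F)}$ and $T_{P_F}$ are isomorphic. This holds if, in some fixed orthonormal bases, $\|E_{S(F)}-P_F\|_2$ is less than a small absolute constant for all $F$. Indeed, the projections onto the two fibers are then at distance less than one.

**Proposition 4.1.** *If $s(q-s)/2>2(n-r)+s^2$, then every standard family with values in $\mathcal L$ contains a singular multiplier.*

*Proof.* Otherwise, since $e\leqslant d_r$, the operator $\mathcal A$ maps every $T_{S(F)}$ onto $\mathbb R^e$. The bundle $T$ of these spaces then splits as $\mathbb R^e\oplus\nu$. By (12), $\operatorname{rank}\nu=d_r-e\leqslant2(n-r)$.

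Put $n_0=n-r+s$. Separating the first $r-s$ rows and columns gives

$$T_{P_F}=\mathbb R^{d_{r-s}}\oplus(F\otimes\mathbb R^{n_0})\oplus(F^\perp\otimes F),$$

where the complement is taken in $\mathbb R^{n_0}$. Therefore

$$\mathbb R^e\oplus\nu\oplus(\gamma\otimes\gamma)\cong\mathbb R^{d_{r-s}}\oplus\gamma^{\oplus2n_0}.$$

It follows that $p_j(\gamma^{\oplus2n_0})=0$ whenever $2j>2(n-r)+s^2$. For $j=s(q-s)/4$, this contradicts Proposition 2.2. □

The next three propositions share the following setting. The operator $\mathcal A$ is Gaussian,

$$n\to\infty,\qquad e<n^2,\qquad e/n\to\infty,\qquad e/n^2\to\delta,$$

and $W_0=o(1)$ is a random matrix independent of $\mathcal A$.

**Proposition 4.2.** *If $\delta=0$, then w.h.p. $W_0+\mathcal L$ contains a standard family with $s=6$ and $q\geqslant n-r+5$.*

*Proof.* Let $q$ be the largest even integer not exceeding $n-r+6$. Put $k=r-6$ and $P_0=\operatorname{Diag}(I_k,0)$. Then $k\to\infty$, $k=o(n)$ and $e=(2+o(1))nk$. Split the measurements into independent groups of sizes

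$$e_1=\lceil3nk/2\rceil,\qquad e_2=e-e_1=(1/2+o(1))nk.$$

Denote the corresponding operators by $\mathcal A_1,\mathcal A_2$, and the ranges of their adjoints by $\mathcal L_1,\mathcal L_2$.

*Step 1: a matrix with a separated cluster of singular values.* Consider $Y=\mathcal A_1^*\mathcal A_1P_0/(\sqrt n\,\|\mathcal A_1P_0\|)\in\mathcal L_1$. Conditioning on $\mathcal A_1P_0$ shows that

$$Y=\begin{pmatrix}\vartheta I_k&G_{12}\\G_{21}&G_{22}\end{pmatrix}+o(1),\qquad\vartheta=\sqrt{3/2},$$

where the $G_{ij}$ have independent $N(0,1/n)$ entries. The following calculation is the usual one for spiked matrices [3], carried out for $k=o(n)$. By Weyl's inequality, we may drop the $o(1)$ term.

Fix $z>2$ and consider $zI-\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. Its principal block $zI-\begin{pmatrix}0&G_{22}\\G_{22}^T&0\end{pmatrix}$ is w.h.p. positive definite with bounded inverse. The normalized traces of both diagonal blocks of that inverse tend to

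$$\varphi(z)=(z-\sqrt{z^2-4})/2.$$

Condition on $G_{22}$ and apply the Hanson–Wright inequality on a $1/4$-net of the unit sphere of $\mathbb R^{2k}$. The net has $\exp(o(n))$ points, so the Schur complement of the principal block is

$$\begin{pmatrix}z-\varphi(z)&-\vartheta\\-\vartheta&z-\varphi(z)\end{pmatrix}\otimes I_k+o(1).$$

Counting its negative eigenvalues, we find w.h.p. exactly $k$ singular values of $Y$ above $z$ if $2<z<\vartheta+1/\vartheta$, and none if $z>\vartheta+1/\vartheta$.

Note that $2/(\vartheta+1/\vartheta)<0.98$. After rescaling $Y$ and passing to its singular bases, we obtain

$$Y_0=P_0+W+o(1)\in W_0+\mathcal L_1,\qquad W=(I-P_0)W(I-P_0),\qquad\|W\|_2\leqslant0.99.$$

This change of bases does not affect the distribution of $\mathcal A_2$.

*Step 2: corrections from $\mathcal L_2$.* Let $\mathcal R=\mathcal A_2^*\mathcal A_2/e_2$. By Proposition 2.1(iii) and polarization,

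$$\|\mathcal RM-M\|_2\leqslant o(1)\|M\|_2\quad\text{uniformly over }\operatorname{rank}M\leqslant12.\tag{13}$$

The cone $\mathcal C=\{H\mid4\|H-P_0HP_0\|_*\leqslant\|P_0HP_0\|_*\}$ satisfies

$$\sqrt{\operatorname{sdim}\mathcal C}\leqslant k+(1/2+o(1))\sqrt{nk},$$

because $\|P_0HP_0\|_*\leqslant\sqrt k\|H\|$. By Proposition 2.1(i), w.h.p. it meets $\ker\mathcal A_2$ only at zero. Hence, for $H\in\ker\mathcal A_2$ and $Z'=P_0Z'P_0$,

$$\|Z'\|_*\leqslant\|P_0(Z'+H)P_0\|_*+4\|H-P_0HP_0\|_*\leqslant9\|Z'+H\|_*.$$

Given $Z=P_0ZP_0$, extend the functional $Z'+H\mapsto\langle Z,Z'\rangle$ by the Hahn–Banach theorem. This produces $D\in\mathcal L_2$ with $P_0DP_0=Z$ and $\|D\|_2\leqslant9\|Z\|_2$. A partition of unity on the unit sphere, followed by homogeneous extension, gives a continuous choice $D=\Lambda_0(Z)$ with $10$ in place of $9$.

For $Z=P_FZP_F$, put $D=\Lambda_0(P_0ZP_0)$ and

$$\Lambda_F(Z):=D+\mathcal R(Z-P_FDP_F)\in\mathcal L_2.$$

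The matrix $Z-P_FDP_F$ is supported in the $P_F$ block and vanishes on the $P_0$ block. So it has rank at most $12$, and (13) gives

$$\|\Lambda_F(Z)\|_2\leqslant22\|Z\|_2,\qquad\|P_F\Lambda_F(Z)P_F-Z\|_2\leqslant o(1)\|Z\|_2.\tag{14}$$

These estimates are uniform, and $\Lambda_F(Z)$ is continuous in $(F,Z)$.

*Step 3: construction of the family.* Let

$$Y_F=P_F+(I-P_F)W(I-P_F).$$

The matrix $Y_F-P_0-W$ has bounded norm and rank at most $12$. By (13),

$$S_0(F):=Y_0+\mathcal R(Y_F-P_0-W)\in W_0+\mathcal L$$

equals $Y_F+o(1)$, uniformly in $F$. It remains to make the leading $r$ singular values exactly one.

Let $\eta>0$ be a small absolute constant. For $\|S-Y_F\|_2\leqslant\eta$, use the singular value decomposition of $S$ to define

$$E(S)=\sum_{i\leqslant r}u_iv_i^T,\qquad\Psi(S)=\sum_{i\leqslant r}(\sigma_i-1)u_iv_i^T.$$

These are the upper right blocks of contour integrals of the resolvent of $\begin{pmatrix}0&S\\S^T&0\end{pmatrix}$ around $1$ and $-1$. The contours can be fixed at an absolute distance from the spectrum. At $S=Y_F$, residues give $\Psi'(Y_F)D=\operatorname{sym}(P_FDP_F)$. The resolvent identity therefore yields, with an absolute constant $C$,

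$$\|E(S)-P_F\|_2\leqslant C\eta,\qquad\|\Psi'(S)D-\operatorname{sym}(P_FDP_F)\|_2\leqslant C\eta\|D\|_2.\tag{15}$$

Set $Z(S)=\operatorname{sym}(P_F\Psi(S)P_F)$. Replacing $E$ by $P_F$ in the identity $\Psi=\frac12(EE^T\Psi E^TE+E\Psi^TE)$ shows that

$$\|Z(S)-\Psi(S)\|_2\leqslant C\eta\|\Psi(S)\|_2.\tag{16}$$

Now iterate $S_{j+1}=S_j-\Lambda_F(Z(S_j))$. By (14)–(16), as long as the iterates remain within $\eta$ of $Y_F$,

$$\|\Psi(S_{j+1})\|_2\leqslant(C\eta+o(1))\|\Psi(S_j)\|_2\leqslant\tfrac12\|\Psi(S_j)\|_2.$$

Since $\Psi(S_0)=o(1)$, the total length of the steps is $o(1)$. The iterates therefore remain in this ball and converge uniformly in $F$. Their limit $S(F)\in W_0+\mathcal L$ is continuous and satisfies $\Psi(S(F))=0$ and $\sigma_{r+1}(S(F))\leqslant0.99+\eta<1$. By (15), it is a standard family. □

In the proportional regime we compare two cone problems to locate a minimizer, in the manner of [21].

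**Proposition 4.3.** *If $0<\delta<1$, there is $c=c(\delta)>0$ such that w.h.p. $W_0+\mathcal L$ contains a matrix $S$ with $\|S\|_2=1$ and $r(S)\geqslant r+cn$.*

*Proof.* For $\beta>0$ and $0<\rho\leqslant1$, define

$$\mathcal C(\beta,\rho)=\{(X,t)\mid\sqrt{\beta/n}\,\|X\|_*\leqslant t,\ \operatorname{rank}X\leqslant\rho n\}.$$

Let $g:[0,1]\to[0,2]$ be the decreasing quantile function of the quarter-circle law. We claim that

$$\frac{\operatorname{sdim}\mathcal C(\beta,\rho)}{n^2}\to\psi(\beta,\rho):=\max\Big\{2\int gx-\int x^2-\beta\Big(\int x\Big)^2\ \Big|\ 0\leqslant x\in L^2[0,\rho]\Big\}.$$

Indeed, omitting the Gaussian coefficient of $t$ changes the maximum in the definition of sdim by at most the absolute value of that coefficient. The square of the remaining maximum is

$$\max\{2\langle G,X\rangle-\|X\|^2-\beta\|X\|_*^2/n\mid\operatorname{rank}X\leqslant\rho n\}.$$

By von Neumann's trace inequality, this is $n^2\psi(\beta,\lfloor\rho n\rfloor/n)$ with $g$ replaced by the empirical quantile function of the singular values of $G/\sqrt n$. That function converges to $g$ in mean square in $L^2$, and $\sqrt\psi$ is 1-Lipschitz in $g$. The claim follows.

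The function $\psi$ is continuous and strictly decreasing in $\beta$. If $0<\tau<2$ and $\beta=\tau/\int(g-\tau)_+$, the unique maximizer for $\rho=1$ is $(g-\tau)_+$, with value $\int g(g-\tau)_+$.

Write $\tau=2\cos\alpha$. Let $\rho(\alpha)$ be the measure of the support of this maximizer, and let $B(\alpha)$ be the maximal value. The substitution $g=2\cos\phi$ gives

$$\rho(\alpha)=\frac4\pi\int_0^\alpha\sin^2\phi\,d\phi,\qquad B(\alpha)=\frac{16}{3\pi}\int_0^\alpha\sin^4\phi\,d\phi.$$

Both increase from $0$ to $1$ on $[0,\pi/2]$, and

$$(2\rho-\rho^2-B)'=\frac8\pi\sin^2\alpha\,\Big(1-\rho-\frac23\sin^2\alpha\Big).$$

The last factor is strictly decreasing, while $2\rho-\rho^2-B$ vanishes at both endpoints. Hence $2\rho-\rho^2>B$ on $(0,\pi/2)$.

Choose $\alpha$ with $B(\alpha)=\delta$, and then $\rho_0<\rho(\alpha)$ with $2\rho_0-\rho_0^2>\delta$. Uniqueness of the maximizer gives $\psi(\beta,\rho_0)<\delta=\psi(\beta,1)$. So there are $0<\beta_2<\beta_1<\beta$ with

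$$\psi(\beta_2,\rho_0)<\delta<\psi(\beta_1,1).$$

Let $b$ be an independent Gaussian vector, and apply Proposition 2.1(i),(ii) to the operator $(X,t)\mapsto\mathcal AX-tb$. W.h.p., the equation $\mathcal AX=b$ has a solution with $\|X\|_*\leqslant\sqrt{n/\beta_1}$. It has no solution with both $\|X\|_*\leqslant\sqrt{n/\beta_2}$ and $\operatorname{rank}X\leqslant\rho_0n$.

A minimizer of $\|X\|_*-\langle W_0,X\rangle$ subject to $\mathcal AX=b$ has nuclear norm at most $(1+o(1))\sqrt{n/\beta_1}$. Its rank therefore exceeds $\rho_0n$. Its optimality condition provides $S\in(W_0+\mathcal L)\cap\partial\theta(X)$, so $r(S)>\rho_0n$. Finally, $r/n\to1-\sqrt{1-\delta}<\rho_0$. □

**Proposition 4.4.** *If $\delta=1$, then w.h.p. $W_0+\mathcal L$ contains a matrix $S$ with $\|S\|_2=1$ that satisfies (6).*

*Proof.* Let $k=n^2-e$, so that $1\leqslant k=o(n^2)$. We may generate $\ker\mathcal A$ by independent Gaussian matrices $H,G_2,\ldots,G_k$. Condition on $H$ and $W_0$, and choose bases in which $H$ is diagonal with nonnegative decreasing entries.

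Put $l=\lfloor n/3\rfloor$ and $j=n-2l$. Consider

$$E=\begin{pmatrix}Q&0&0\\0&0&I_l\\0&0&0\end{pmatrix},\qquad Q\in SO(j).$$

The space $T_E^\perp$ is the $(3,2)$ block, so $H\in T:=T_E$. As $Q$ varies, $\langle E,H\rangle$ takes every value between $-\sum_{i\leqslant j}\sigma_i(H)+2\sigma_j(H)$ and $\sum_{i\leqslant j}\sigma_i(H)$. For large $n$, this interval contains $[-\|H\|_*/4,\|H\|_*/4]$. We can thus choose $Q$ with $\langle E,H\rangle=\langle W_0,H\rangle$.

Let $W\in T^\perp$ be the least norm solution of

$$\langle\Pi_{T^\perp}G_i,W\rangle=\langle G_i,\Pi_TW_0-E\rangle,\qquad i=2,\ldots,k.$$

The right side is independent of the coefficient matrix and has norm $O(\sqrt{kn})$ in probability. The smallest singular value of that matrix is w.h.p. at least $l/2$. Hence $\|W\|=O(\sqrt{k/n})$ in probability. The distribution of $W$ is rotation invariant in $\mathbb R^{l\times l}$, so $\|W\|_2=O(\sqrt k/n)=o(1)$.

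The matrix $S=E+\Pi_{T^\perp}W_0+W$ therefore lies in $W_0+\mathcal L$, and w.h.p. it has norm one and $T_S=T$. It satisfies (6), because $H\in T$ and $\dim(\mathcal L\cap T^\perp)\geqslant l^2-k>0$. □

## 5 The square root law near exactly recovered matrices

We now combine Theorem 3.4 with the results of Section 4. Recovery and calmness at $\bar b$ in part (i) below are known [7, 8]. They are included for contrast.

**Theorem 5.1.** *For each $n$, let $\overline X\in\mathbb R^{n\times n}$ be a given matrix of rank $\bar s$, and let $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^e$ be Gaussian. Suppose that*

$$e<n^2,\qquad\frac{e}{(\bar s+1)n}\to\infty.$$

*Put $\bar b=\mathcal A\overline X$. With probability tending to one, problem (1) has a unique solution for every $b$ and $\lambda\geqslant0$, and the following statements hold.*

*(i) $X_0(\bar b)=\overline X$, and $X_0$ is isolated calm at $\bar b$. For every $\lambda>0$ and every $b$, the KKT solution mapping is robustly isolated calm.*

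*(ii) On every open ball $\mathcal U\ni\bar b$, the law (2) holds in the form stated in Theorem 3.4(ii).*

*(iii) On every such ball, $X_0$ is Hölder continuous with exponent $1/2$ and with no larger exponent. In particular, it is not Lipschitz continuous around $\bar b$.*

*(iv) On every such ball, the supremum of the calmness moduli of $X_\lambda$ has exact order $\lambda^{-1/2}$ as $\lambda\downarrow0$.*

*Proof.* The operator is almost surely generic. This gives uniqueness and the assertion in (i) for $\lambda>0$. By passing to subsequences, we may assume that $e/n^2\to\delta\in[0,1]$.

Choose bases in which the polar factor of $\overline X$ is $\overline E=\operatorname{Diag}(I_{\bar s},0)$. Write $\overline T=T_{\overline E}$ and $\mathcal A_0=\mathcal A|_{\overline T}$. Since $d_{\bar s}=o(e)$, w.h.p. $\|\mathcal A_0H\|\geqslant\sqrt e\,\|H\|/2$ on $\overline T$. Following [8], put

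$$\bar y=\mathcal A_0(\mathcal A_0^*\mathcal A_0)^{-1}\overline E,\qquad\mathcal A^*\bar y=\overline E+W_0,\qquad W_0\in\overline T^\perp.$$

If $\bar s=0$, take $\bar y=0$. Conditionally on $\mathcal A_0$, the matrix $W_0$ is $\|\bar y\|$ times a Gaussian matrix. As $\|\bar y\|\leqslant2\sqrt{\bar s/e}$, we have $W_0=o(1)$.

Thus w.h.p. $(\overline X,\bar y)$ is an optimal pair. For any optimal pair $(X,y)$ with $\mathcal AX=b$,

$$(1-\|W_0\|_2)\|\Pi_{\overline T^\perp}X\|_*\leqslant\|X\|_*-\langle\mathcal A^*\bar y,X\rangle\leqslant\langle b-\bar b,y-\bar y\rangle\leqslant C\|b-\bar b\|.$$

Together with the injectivity of $\mathcal A_0$, this proves (i).

We next show that $\bar b\in\mathcal D$ w.h.p. Identify $\overline T^\perp$ with $\mathbb R^{n'\times n'}$, where $n'=n-\bar s$, and let

$$\mathcal L'=\mathcal L\cap\overline T^\perp=\mathcal A^*\big((\operatorname{rge}\mathcal A_0)^\perp\big).$$

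Conditionally on $\mathcal A_0$, this space is spanned by $e'=e-d_{\bar s}$ independent Gaussian matrices. They are independent of $W_0$, because $\bar y\in\operatorname{rge}\mathcal A_0$. Also $e'<n'^2$, $e'/n'\to\infty$ and $e'/n'^2\to\delta$, and the integer (12) for $(n',e')$ is $r-\bar s$. Propositions 4.2–4.4 therefore apply to $W_0+\mathcal L'$. For every $S\in W_0+\mathcal L'$ with $\|S\|_2\leqslant1$,

$$\overline E+S\in\mathcal L,\qquad\overline X\in N_{\overline E+S},\qquad T_{\overline E+S}=\overline T\oplus T_S.\tag{17}$$

*Case $\delta=0$.* By Proposition 4.2 and (17), $\mathcal L$ contains a standard family $\overline E+S(F)$ with $s=6$ and $q-s\geqslant n-r-1$. For large $n$,

$$3(n-r-1)>2(n-r)+36.$$

Proposition 4.1 gives a singular member of this family. Hence $\bar b\in\mathcal D$ by (17).

*Case $\delta=1$.* Take $S$ from Proposition 4.4. The orthogonal complement of $\mathcal L'$ in $\overline T^\perp$ is $\Pi_{\overline T^\perp}(\ker\mathcal A)$. By (17), both conditions in (6) therefore pass to $\overline E+S$. Again $\bar b\in\mathcal D$.

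*Case $0<\delta<1$.* Proposition 4.3 gives $\bar S=\overline E+S\in\Sigma_R$ with $R\geqslant r+cn'$. Order its unit singular vectors $U,V$ so that those of $\overline X$ come first. Fix an even $s$ with $sc>5$, and let $q$ be the largest even integer not exceeding $R-r+s$. For large $n$, the inequality in Proposition 4.1 holds and $r-s\geqslant\bar s$. Regard $P_F$ as a matrix of order $R$.

By (G1), the restriction to $\mathcal L$ of the map $\Xi$ in (5) is a submersion at $\bar S$. A local right inverse gives, for small $\eta>0$, a continuous family $S_\eta(F)\in\mathcal L$ with

$$\Xi(S_\eta(F))=\eta(I_R-P_F).$$

Then $S_\eta(F)\in\Sigma_r$, and $E_{S_\eta(F)}\to UP_FV^T$ uniformly as $\eta\downarrow0$. For small $\eta$ this is a standard family, so it contains a singular multiplier $S_\eta(F_\eta)$.

Since $\overline X\in N_{UP_FV^T}$ for every $F$, (4) and compactness show that $\operatorname{dist}(\overline X,N_{S_\eta(F_\eta)})\to0$. The set $\mathcal D$ is closed, so $\bar b\in\mathcal D$.

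Statements (ii) and (iii) now follow from Theorem 3.4 and (10). For $\lambda>0$, the map $X_\lambda$ is Lipschitz continuous on $\mathcal U$. As $\mathcal U$ is open and convex, its Lipschitz constant there equals the supremum of its calmness moduli. This constant is $O(\lambda^{-1/2})$ by (10). Taking $\varepsilon=\lambda$ in (ii) gives the matching lower bound and proves (iv). □

By Proposition 3.3, conclusions (ii)–(iv) fail almost surely when $e\leqslant n$, so the number of measurements must be at least of order $n$. We have not located the transition within the range $n<e=O(n)$. The constants in (2) depend on $\mathcal A$ and $\mathcal U$, and we have not estimated their dependence on the dimension. Finally, while Section 3 covers all rectangular sizes, Theorem 5.1 is proved only for square matrices.
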